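# A SHORT PROOF OF THE NULL SPACE THEOREM FOR THE ALIGNMENT MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment methods in manifold learning merge the coordinates of overlapping patches by computing the null space of a matrix. Ye, Zha and Li proved that, for a fully overlapped covering, this null space is spanned by the constant vector and the global coordinates. We prove their theorem, with its recursive overlap hypothesis unchanged, in two short paragraphs. The proof follows a single null vector, viewed as a function on the sample, and needs no lemmas, bases or auxiliary alignment matrices. We also deduce that isometric local coordinates give the global ones up to a rigid motion.

**1. Introduction.** High-dimensional data often depend on only a few parameters, and nonlinear dimensionality reduction seeks to find them. In the usual model one observes

$$x_j=f(\tau_j)\in\mathbb R^m,\qquad j=1,\dots,N,$$

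where both the map $f$ and the parameters $\tau_j\in\mathbb R^d$, $1\le d<m$, are unknown. The Local Tangent Space Alignment method (LTSA) of Zhang and Zha [8] first finds coordinates on small patches of the data. It assembles these into an *alignment matrix*, whose lowest eigenvectors serve as global coordinates.

Ye, Zha and Li [5, Theorem 2.6] justified this step for exact local coordinates. They showed that, under a recursively defined overlap condition, the null space determines the $\tau_j$ up to an affine map. Li, Li and Ye [4] bounded the smallest nonzero eigenvalue, and Ye and Zhi [6] treated patches of different dimensions. Zha and Zhang [7] characterized recovery through the property known as affine rigidity, which Gortler, Gotsman, Liu and Thurston [2] developed further. For later work on rigid alignment, see [3].

The proof in [5] has three stages. One lemma writes the null space as an intersection. A second settles the case of two patches, using a basis of the null space and a rank criterion. An induction then introduces three more alignment matrices at each step, one for each part of the collection and one for the pair of their unions, and compares their null spaces after embedding them in $\mathbb R^N$.

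In this paper we fix one null vector *before* starting the induction. The induction then concerns only the sets on which one function is affine. No matrix appears in it, and two patches need no separate treatment.

The simplification lies in this choice of induction statement, and the ingredients are known. Null vectors are described as patchwise affine functions in [2, Lemma 3.4] and, in matrix form, in [5, Lemma 2.4]. A continuous analogue underlies Hessian eigenmaps [1]. The uniqueness of an affine function on a spanning overlap is the idea behind [5, Lemma 2.5] and is also used in [2, Lemma 3.1]. We assume none of these results. We know of no shorter proof of the full theorem, although our direct comparison covers only [2] and [5]. For [4, 6, 7] we rely on abstracts and on the accounts in [2, 3].

Section 2 contains the proof and the passage to local coordinates. Section 3 derives recovery up to a rigid motion, and Section 4 concludes.

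NOTATION. The vector $e$ has all entries equal to one, and $\|\cdot\|$ is the Euclidean norm. The null space, column space and Moore–Penrose inverse of a matrix $M$ are $\operatorname{null}(M)$, $\operatorname{span}(M)$ and $M^+$. An *affine function* on $\mathbb R^d$ has the form $\tau\mapsto c+w^T\tau$. When $w\ne0$, its zero set is a *hyperplane*.

**2. Null Vectors of the Alignment Matrix.** Let $\mathcal S=\{\tau_1,\dots,\tau_N\}\subset\mathbb R^d$ and $T=[\tau_1,\dots,\tau_N]$. Let $\{\mathcal S_1,\dots,\mathcal S_s\}$ be a *covering* of $\mathcal S$, that is, a collection of nonempty subsets, called patches, with union $\mathcal S$. For $\mathcal S_i=\{\tau_{i_1},\dots,\tau_{i_{k_i}}\}$, let $E_i$ consist of columns $i_1,\dots,i_{k_i}$ of the $N\times N$ identity, and put $T_i=TE_i$. Let $P_i$ be the orthogonal projection with

$$\operatorname{null}(P_i)=\operatorname{span}([e,T_i^T]).\tag{2.1}$$

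The *alignment matrix* is

$$\Phi=\sum_{i=1}^sE_iP_iE_i^T.\tag{2.2}$$

The next two definitions come from [5].

**DEFINITION 2.1.** Two subsets $A,B$ of $\mathcal S$ are *fully overlapped* if no hyperplane contains $A\cap B$.

In [5] the requirement is that the vectors $z-\bar z$, $z\in A\cap B$, span $\mathbb R^d$, where $\bar z$ is the mean of $A\cap B$. This is the same condition, since these vectors fail to span exactly when $w^Tz$ is constant on $A\cap B$ for some $w\neq0$.

**DEFINITION 2.2.** A collection of patches is *fully overlapped* if it has one member, or if it splits into two nonempty fully overlapped collections whose unions are fully overlapped.

The one-member case is implicit in [5]. We impose no condition on it, so no generality is lost.

**THEOREM 2.3** (Ye, Zha and Li). *If the covering is fully overlapped, then*

$$\operatorname{null}(\Phi)=\operatorname{span}([e,T^T]).$$

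*Proof.* View $y\in\mathbb R^N$ as the function $\tau_j\mapsto y_j$, and call it *affine on* $A\subset\mathcal S$ if it agrees on $A$ with an affine function. Then $y\in\operatorname{span}([e,T^T])$ says that $y$ is affine on $\mathcal S$. By (2.1), $P_iE_i^Ty=0$ says that $y$ is affine on $\mathcal S_i$. So $\Phi y=0$ whenever $y$ is affine on $\mathcal S$. Conversely, fix $y$ with $\Phi y=0$. Then

$$\sum_{i=1}^s\|P_iE_i^Ty\|^2=y^T\Phi y=0,$$

so $y$ is affine on every patch.

We show, by induction on the number of members, that $y$ is affine on the union of any fully overlapped subcollection. The case of one member was just proved. A larger subcollection splits into two smaller ones as in Definition 2.2, with fully overlapped unions $A$ and $B$. By induction, $y$ agrees with an affine function $a$ on $A$ and with an affine function $b$ on $B$. The affine function $a-b$ vanishes on $A\cap B$, which lies in no hyperplane, so $a=b$. Thus $y$ is affine on $A\cup B$. Taking the whole covering shows that $y$ is affine on $\mathcal S$. $\square$

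REMARK 2.1. The proof covers collections that cannot be built by attaching one fully overlapping patch at a time. For $d=1$, take

$$\mathcal S_1=\{1,2,3\},\quad \mathcal S_2=\{2,3,4\},\quad \mathcal S_3=\{4,5,6\},\quad \mathcal S_4=\{1,5,6\}.$$

The first two patches share two points, as do the last two, and the unions of these pairs share $\{1,4\}$. Hence the covering is fully overlapped. Yet each patch meets the union of the other pair in only one point. An argument that only follows chains of fully overlapped patches, or adds patches singly, would therefore prove less than Theorem 2.3.

In applications $T_i$ is unknown, and the projections are formed from local coordinates. That this gives the same matrix is [5, Theorem 2.7], proved there with singular value decompositions. The identity $\operatorname{span}(M^T)=\operatorname{span}(M^TM)$ is enough.

**THEOREM 2.4.** *For each $i$, let the columns of $\Theta_i\in\mathbb R^{d\times k_i}$ have the same pairwise distances as the corresponding columns of $T_i$. Define $\Psi$ by (2.1) and (2.2) with $\Theta_i$ in place of $T_i$. Then $\Psi=\Phi$. In particular, $\operatorname{span}([e,T^T])\subset\operatorname{null}(\Psi)$, with equality if the covering is fully overlapped.*

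*Proof.* Form $U_i$ from $T_i$, and $V_i$ from $\Theta_i$, by subtracting the first column from every column. The identity

$$2(u-z)^T(v-z)=\|u-z\|^2+\|v-z\|^2-\|u-v\|^2$$

gives

$$U_i^TU_i=V_i^TV_i.\tag{2.3}$$

Hence $\operatorname{span}(U_i^T)=\operatorname{span}(V_i^T)$. Adjoining $e$ yields $\operatorname{span}([e,T_i^T])=\operatorname{span}([e,\Theta_i^T])$, so the projections coincide and $\Psi=\Phi$. The remaining claims follow from Theorem 2.3, whose proof obtained the stated inclusion without using overlap. $\square$

**3. Recovery of Global Coordinates.** A basis of $\operatorname{null}(\Psi)$ gives $T$ only up to an affine map. The normalization in [5, Algorithm 3.1] reduces this ambiguity to a rigid motion by fitting one patch. We verify it here for completeness.

**COROLLARY 3.1.** *In the setting of Theorem 2.4, suppose that the covering is fully overlapped and that $\mathcal S$ lies in no hyperplane (which is automatic if $s\ge2$). Let the columns of $[e,Z^T]$ be a basis of $\operatorname{null}(\Psi)$. For any patch $\mathcal S_p$, put*

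$$C=I-\frac1{k_p}ee^T,\qquad W=(\Theta_pC)(ZE_pC)^+.$$

*Then $WZ=RT+te^T$ for an orthogonal matrix $R$ and a vector $t\in\mathbb R^d$.*

*Proof.* The patch $\mathcal S_p$ lies in no hyperplane. For $s=1$ this is assumed. For $s\ge2$, repeated splitting eventually leaves $\mathcal S_p$ alone on one side of a split, and Definition 2.1 applies. Thus $U_p$ and $T_pC$ have rank $d$.

By (2.3), the rule $U_pv\mapsto V_pv$ is a well-defined linear isometry $R$ of $\mathbb R^d$. Multiplying $V_p=RU_p$ by $C$ and using $e^TC=0$ gives $\Theta_pC=RT_pC$.

By Theorem 2.4, the columns of $[e,Z^T]$ and of $[e,T^T]$ are bases of the same space, so $Z=LT+he^T$ with $L$ invertible and $h\in\mathbb R^d$. Therefore $ZE_pC=LT_pC$ has full row rank, and

$$W=RL^{-1}(ZE_pC)(ZE_pC)^+=RL^{-1}.$$

It follows that $WZ=RT+(Wh)e^T$. $\square$

**4. Concluding Remarks.** The null space theorem rests on two facts: a null vector is affine on each patch, and two affine functions that agree on a full overlap are equal. The alignment matrix is needed only for the first fact, so it can be set aside before the induction begins. Like the theorem itself, the argument concerns exact local coordinates. Error estimates for inexact coordinates also require a lower bound on the smallest nonzero eigenvalue, for which see [4].
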